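# Mesh-dependent limits and exact rates in space-time quantile regression with a heat-equation penalty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Physical knowledge can enter space-time quantile regression through a penalty on the misfit of a time-dependent partial differential equation. We show that the finite element mesh then helps to decide what is estimated. We consider the heat equation on a convex domain of dimension $d=2$ or $3$, with $N$ independent pointwise observations at random space-time locations. The mesh size is $h$, the time step is of order $h^2$, and the smoothing parameter satisfies $\lambda\gtrsim(\log N)/N$.

In the plane, suppose that $\lambda\to0$, $h\le\lambda^{1/4}$ and $\log(\lambda^{1/4}/h)/(4\pi N\lambda)\to\gamma<\infty$. For continuous conditional laws with connected support, the estimator then converges to the $\alpha$-quantile of $Y-\gamma U$, with $U$ uniform on $[\alpha-1,\alpha]$. For bounded responses and large $\gamma$, this is the conditional mean.

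For fields with bounded $L^2$ misfit, and error densities bounded above and, near zero, below, the worst-case $L^1$ risk under the best deterministic $\lambda$ has exact order $\min\{1,\,N^{-2/(d+6)}+h^2+(\Gamma_h/N)^{1/3}\}$. Here $\Gamma_h=\log(1/h)$ if $d=2$ and $\Gamma_h=1/h$ if $d=3$. One additional penalty term restores the minimax rate on all sufficiently fine meshes.

## KEYWORDS

Physics-informed smoothing, Quantile regression, Spatio-temporal data, Finite elements, Minimax rates

## 1. Introduction

High quantiles of a pollutant concentration are hard to estimate, because few measurements carry information on them. It is therefore attractive to supplement the data with the equation that governs dispersion. Di Battista et al. (2025) estimate space-time quantile fields by combining the pinball loss with separate roughness penalties in space and time. As a next step, they propose to penalise the misfit of a time-dependent Partial Differential Equation (PDE), as Arnone et al. (2019) did for least squares. Their asymptotic analysis holds the basis fixed, and they describe its size as a compromise between accuracy and computing cost.

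The available theory does not say what happens to this physics-informed estimator when the basis grows. Castiglione et al. (2025) and Arnone et al. (2022) treat elliptic penalties for space-only data, where point evaluation is continuous. The rates of Steinwart and Christmann (2011) for kernel quantile regression require a bounded kernel. Doumèche et al. (2024) secure continuity through an additional Sobolev penalty, and Doumèche (2026) obtains minimax rates for regression under Sobolev smoothness and an imperfect PDE. With a parabolic penalty alone, in two or more space dimensions, point evaluation is not continuous.

In this work we determine the consequences, for the heat equation with independent random sampling and no covariates. Under the assumptions of Section 4, we obtain three results.

- In the plane, we identify the limit of the estimator. It depends on the mesh through one explicit number $\gamma$, and it moves from the quantile towards the mean as $\gamma$ grows. The same data and the same smoothing parameter can give different limits along two sequences of meshes, both shrinking to zero.
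- In two and three dimensions, we find the exact order of the optimally tuned risk as a function of $N$ and $h$. The minimax rate is attained only in a window of mesh sizes. In three dimensions this window is $N^{-1/3}\lesssim h\lesssim N^{-1/9}$.
- We modify the penalty so that the minimax rate is attained however fine the mesh is.

Several related phenomena are known. Nadler et al. (2009) showed that penalties which do not control point values produce spikes, and Green et al. (2021) studied the resulting difficulties for Laplacian smoothing with squared loss. Langer (2026) discusses the ill-posedness of physics-informed neural networks. Haas et al. (2023) use the fact that spikes in a kernel act like a ridge term, and Shamir (2022) shows that benign overfitting biases predictors towards a squared-type loss. The replacement of a loss by its Moreau envelope, and the leave-one-out reasoning that we use, come from high-dimensional M-estimation (El Karoui et al., 2013). In that setting, Bai et al. (2021) found a coverage bias of quantile regression proportional to $\alpha-1/2$. Our contribution is the limit produced by the mesh, together with matching risk bounds. Uniform stability (Bousquet and Elisseeff, 2002) would give the term $(\Gamma_h/N)^{1/4}$, whereas the correct exponent is $1/3$.

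Section 2 sets out the model and Section 3 its discretisation. Section 4 contains the asymptotic results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Mathematical framework

Let $\mathcal D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded open convex polygon or polyhedron, and set $\Omega=\mathcal D\times(0,T]$. We observe responses $Y_1,\dots,Y_N$ at points $z_i=(\mathbf p_i,t_i)\in\Omega$. For a fixed $\alpha\in(0,1)$, the aim is to estimate the conditional $\alpha$-quantile $f_\alpha(z)$ of $Y$. The pinball loss is $\rho_\alpha(y)=y(\alpha-\mathbf 1_{\{y<0\}})$.

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norms and inner product of $L^1(\Omega)$ and $L^2(\Omega)$. The constants $c,C>0$ may change from line to line and never depend on $N$, $h$ or $\lambda$.

### 2.1. Functional embedding of the estimation problem

We take the physical model to be the heat equation with Neumann boundary conditions. A known source and initial state are handled by subtracting the corresponding solution from the data. Define

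$$V=\{f\in L^2(0,T;H^2(\mathcal D)):\ \partial_tf\in L^2(\Omega),\ \partial_nf=0\text{ on }\partial\mathcal D,\ f(\cdot,0)=0\},$$

and let $\mathcal F(R)=\{f\in V:\|\partial_tf-\Delta f\|_2\le R\}$. The physics-informed functional is

$$J(f)=\frac1N\sum_{i=1}^N\rho_\alpha\big(Y_i-f(z_i)\big)+\frac\lambda2\|\partial_tf-\Delta f\|_2^2. \tag{1}$$

**Proposition 2.1.** *If the $z_i$ are distinct interior points and some $Y_i\neq0$, the infimum of $J$ over the continuous elements of $V$ is zero and is not attained.*

The proof is in Appendix A.1. Thus the discrete estimator has no infinite-dimensional counterpart, and its mesh must be treated as a statistical parameter.

### 2.2. A family of targets

For $\gamma>0$, let $\psi_\gamma(y)$ be the point of $[\alpha-1,\alpha]$ nearest to $y/\gamma$, and set $\psi_0(y)=\alpha-\mathbf 1_{\{y<0\}}$. This is the derivative of the Moreau envelope $\min_x\{\rho_\alpha(y-x)+x^2/(2\gamma)\}$. If the conditional distribution function $F(\cdot\mid z)$ of $Y$ is continuous, then

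$$\mathbb E[\psi_\gamma(Y-q)\mid z]=\alpha-\int_{\alpha-1}^{\alpha}F(q+\gamma u\mid z)\,du. \tag{2}$$

Let $q_\gamma(z)$ be the zero of (2), which is unique under Assumption 2 below. It is the $\alpha$-quantile of $Y-\gamma U$, where $U$ is independent of the data and uniform on $[\alpha-1,\alpha]$. In particular, $q_0=f_\alpha$.

If the density of $Y$ is continuous and positive at $f_\alpha(z)$, expanding (2) gives

$$q_\gamma(z)=f_\alpha(z)-(\alpha-\tfrac12)\gamma+o(\gamma),\qquad\gamma\to0.$$

At the other extreme, suppose that $|Y-\mathbb E[Y\mid z]|\le\gamma\min(\alpha,1-\alpha)$. Then $\psi_\gamma$ is linear on the relevant range, and $q_\gamma(z)=\mathbb E[Y\mid z]$ exactly.

## 3. Estimation procedure

### 3.1. The finite element estimator

Let $S_h$ be the space of continuous piecewise linear functions on a triangulation of $\mathcal D$ with mesh size $h\le1/2$, taken from a shape-regular and quasi-uniform family. Define $L_h:S_h\to S_h$ by $\int_{\mathcal D}(L_hv)w=\int_{\mathcal D}\nabla v\cdot\nabla w$ for all $w\in S_h$. Divide $(0,T]$ into intervals of equal length $\tau\asymp h^2$.

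The space $V_h$ consists of the fields equal to some $f^k\in S_h$ on the $k$-th interval. With $f^0=0$, the implicit Euler residual and the penalty norm are

$$(\mathcal L_hf)^k=\frac{f^k-f^{k-1}}\tau+L_hf^k,\qquad\|f\|_h=\|\mathcal L_hf\|_2.$$

The estimator is the unique minimiser

$$\hat f=\arg\min_{f\in V_h}\ \frac1N\sum_{i=1}^N\rho_\alpha\big(Y_i-f(z_i)\big)+\frac\lambda2\|f\|_h^2. \tag{3}$$

### 3.2. The influence of an observation on itself

Choose an $L^2(\Omega)$-orthonormal basis $(\phi_l)$ of $V_h$ and numbers $\mu_l>0$ such that $\|v\|_h^2=\sum_l\langle v,\phi_l\rangle^2/\mu_l$. The reproducing kernel of $\|\cdot\|_h$ is $G(z,z')=\sum_l\mu_l\phi_l(z)\phi_l(z')$. For $\mu>0$, define its high-frequency part and the complementary projection kernel by

$$G_\mu(z,z')=\sum_{\mu_l<\mu}\mu_l\phi_l(z)\phi_l(z'),\qquad\Pi_\mu(z,z')=\sum_{\mu_l\ge\mu}\phi_l(z)\phi_l(z').$$

Set $D=d+2$. Let $\Gamma_h=\log(1/h)$ if $d=2$, and $\Gamma_h=1/h$ if $d=3$.

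**Proposition 3.1.** *The following hold uniformly in $h$.*

*(a) $c\|v\|_2\le\|v\|_h\le Ch^{-2}\|v\|_2$ on $V_h$, and $\Pi_\mu(z,z)\le C\mu^{-D/4}$ for all $z$ and $\mu$.*

*(b) $G(z,z)\le C\Gamma_h$ for all $z$, and $G(z,z)\ge c\Gamma_h$ when $t\ge T/4$.*

*(c) Let $d=2$ and fix $z\in\Omega$. For small $\mu\ge h^4$ and $\Lambda=\log(\mu^{1/4}/h)$, we have $G_\mu(z,z)=\Lambda/(4\pi)+O(1+\sqrt\Lambda)$.*

*(d) For each $f\in\mathcal F(R)$ there is $g\in V_h$ with $\|g\|_h\le CR$ and $\|g-f\|_2\le CRh^2$.*

The proof is in Appendix A.2. Informally, each observation raises a narrow spike under itself, of height about $G_\lambda(z_i,z_i)/(N\lambda)$ times its score. The spikes absorb small residuals, so the remaining field is fitted with the score $\psi_\gamma$ in place of $\psi_0$. Section 4 makes this precise.

### 3.3. A modified penalty

Spikes become expensive if the spatial gradient of the residual is also penalised. Let $\hat f^{\,\mathrm{mod}}$ be the minimiser of (3) with $\|f\|_h^2$ replaced by

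$$\|f\|_{h,\lambda}^2=\|\mathcal L_hf\|_2^2+\sqrt\lambda\,\|\nabla\mathcal L_hf\|_2^2. \tag{4}$$

This penalty is still quadratic, still depends on $f$ only through the PDE residual, and has no new tuning parameter. It corresponds to spatially correlated forcing, a device familiar from stochastic PDE models (Lindgren et al., 2024). The weight $\sqrt\lambda$ matches the correlation range to the smoothing bandwidth.

## 4. Asymptotic properties

The mesh size and the smoothing parameter are deterministic and may depend on $N$. Assumption 1 is used throughout, Assumption 2 for the limit, and Assumption 3 for the rates.

**Assumption 1.** *The pairs $(z_i,Y_i)$ are independent and identically distributed. The density $\varpi$ of $z_i$ lies between two positive constants on $\Omega$.*

**Assumption 2.** *$F(y\mid z)$ is continuous on $\mathbb R\times\overline\Omega$, and is strictly increasing in $y$ wherever $0<F<1$.*

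**Assumption 3.** *$Y=f_\alpha(z)+\varepsilon$, with $f_\alpha\in\mathcal F(R)$ and $\mathbb P(\varepsilon\le0\mid z)=\alpha$. The conditional density of $\varepsilon$ is at most $\pi_+$ everywhere and at least $\pi_-$ on $[-a,a]$.*

No moments of $Y$ are required, and the errors may be heteroscedastic.

**Theorem 4.1.** *Let $d=2$ and let Assumptions 1 and 2 hold. Suppose that $\lambda\to0$, $N\lambda\ge c\log N$, $h\le\lambda^{1/4}$ and*

$$\frac{\log(\lambda^{1/4}/h)}{4\pi N\lambda}\longrightarrow\gamma\in[0,\infty).$$

*Then $\mathbb E\|\hat f-q_\gamma\|_1\to0$.*

The proof is in Appendix A.4. For example, take $\lambda=c(\log N)/N$. The mesh $h=\lambda^{1/4}$ gives $\gamma=0$ and a consistent estimator. The finer mesh $h=N^{-1/2}$ gives $\gamma=1/(16\pi c)$. If the responses are bounded and $c$ is small, the estimated 10% and 99% surfaces then both converge to the conditional mean.

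We next ask whether tuning can compensate for the mesh. Let $\mathcal R_N(\lambda,h)$ be the supremum of $\mathbb E\|\hat f-f_\alpha\|_1$ over all fields and error laws satisfying Assumption 3. For the lower bounds, we take $a$ and $\pi_-$ small enough, and $\pi_+$ large enough, in terms of $\alpha$ only.

**Theorem 4.2.** *Let $d\in\{2,3\}$ and let Assumption 1 hold. For all large $N$, uniformly in $h$,*

$$\inf_{\lambda\ge(\log N)/N}\mathcal R_N(\lambda,h)\ \asymp\ \min\left\{1,\ N^{-\frac2{d+6}}+h^2+\Big(\frac{\Gamma_h}N\Big)^{1/3}\right\}. \tag{5}$$

*Moreover, every estimator has worst-case $L^1$ risk at least $cN^{-2/(d+6)}$ under Assumption 3.*

The proof is in Appendices A.5 and A.6. For $\alpha\ne1/2$, the last term of (5) is already forced by uniformly distributed errors.

Within the stated range of $\lambda$, uniform consistency is therefore possible if and only if $h\to0$ and $\Gamma_h=o(N)$. The minimax rate is attainable if and only if

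$$h\lesssim N^{-1/8}\ \text{ and }\ \log(1/h)\lesssim N^{1/4}\quad(d=2),\qquad\qquad N^{-1/3}\lesssim h\lesssim N^{-1/9}\quad(d=3).$$

In three dimensions, optimality is lost as soon as the spatial nodes outnumber the observations by an unbounded factor. The modified penalty removes this restriction.

**Theorem 4.3.** *Let $d\in\{2,3\}$, let Assumptions 1 and 3 hold, and take $\lambda=N^{-4/(d+6)}$. For all large $N$ and every $h\le N^{-1/(d+6)}$,*

$$\mathbb E\|\hat f^{\,\mathrm{mod}}-f_\alpha\|_1\le CN^{-2/(d+6)}.$$

The proof is in Appendix A.5.

## 5. Discussion

With a heat-equation penalty, refining the mesh does more than reduce numerical error. It changes the loss that is effectively minimised. The Moreau envelope of a squared loss is again a squared loss, so experience with least squares gives no warning of this change of target. The separable penalty of Di Battista et al. (2025) is safe from it in the plane, since $H^2$ functions of three variables are continuous. The difficulty arises on passing to the physics-informed extension, and (4) offers a remedy.

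The size of the effect depends on the dimension. In three dimensions it changes the optimal rate at polynomial mesh sizes. In the plane, polynomial meshes change the limit only under light smoothing, and an optimally tuned estimator loses its rate only on exponentially fine meshes.

We have not treated covariates, transport terms, data-driven smoothing parameters, or fixed arrays of stations and dates. The limit in three dimensions also remains to be identified. There, $G(z,z)$ can vary at leading order within an element, so we expect the limit to depend on the shape of the mesh as well as its size.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.1

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set $r_i(z)=(|\mathbf p-\mathbf p_i|^4+|t-t_i|^2)^{1/4}$ and $b_i=\chi(\log r_i/\log\epsilon)$. For small $\epsilon$, the $b_i$ have disjoint supports inside $\Omega$, and $b_i(z_i)=1$.

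The derivatives of $b_i$ are supported in $\{\epsilon^2\le r_i\le\epsilon\}$, where $|\partial_tb_i|+|\Delta b_i|\le C/(r_i^2|\log\epsilon|)$. The set $\{r_i\le r\}$ has volume proportional to $r^D$, and $D\ge4$. Hence $\|\partial_tb_i-\Delta b_i\|_2^2\le C/|\log\epsilon|$, and $J(\sum_iY_ib_i)\to0$.

If $J(f)=0$, uniqueness for the heat equation gives $f=0$, and then every $Y_i$ vanishes. ∎

### A.2. Proof of Proposition 3.1

We use $H^2$ regularity of the Neumann problem on convex domains (Grisvard, 1985), together with the standard interpolation and inverse inequalities (Brenner and Scott, 2008). In particular, the Ritz projection $R_h$ for $1-\Delta$ satisfies

$$\|v-R_hv\|_{L^2(\mathcal D)}+h^{d/2}\|v-R_hv\|_{L^\infty(\mathcal D)}\le Ch^2\|v\|_{H^2(\mathcal D)}.$$

Let $(\nu_j,e_j)$ be orthonormal eigenpairs of $L_h$, so that $0\le\nu_j\le Ch^{-2}$. We first show that

$$\sum_{\nu_j\le x}e_j(\mathbf p)^2\le Cx^{d/2},\qquad x\ge1. \tag{6}$$

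The left side is the supremum of $v(\mathbf p)^2$ over unit vectors $v$ in the span of these $e_j$. For $x\ge h^{-2}$, (6) is an inverse inequality. Otherwise, solve the Neumann problem $(1-\Delta)\tilde v=(1+L_h)v$. Then $v=R_h\tilde v$ and $\|\tilde v\|_{H^2}\le Cx$, so $\|\tilde v\|_{L^2}\le C$ and $\|v-\tilde v\|_{L^\infty}\le Cx^{d/4}$. The Gagliardo–Nirenberg inequality gives $\|\tilde v\|_{L^\infty}\le C\|\tilde v\|_{L^2}^{1-d/4}\|\tilde v\|_{H^2}^{d/4}\le Cx^{d/4}$. This proves (6).

*Part (a).* The penalty is a sum over spatial modes, so each $\phi_l$ can be taken as some $e_j$ times a function of time. For a time sequence $y$ with $y^0=0$, write $|y|^2=\tau\sum_k(y^k)^2$ and $(\partial y)^k=(y^k-y^{k-1})/\tau$. Summing the inequality $(y^k)^2-(y^{k-1})^2\le2\tau y^k(\partial y)^k$ gives

$$|\partial y+\nu y|^2\ge|\partial y|^2+\nu^2|y|^2,\qquad(y^k)^2\le2|y|\,|\partial y|. \tag{7}$$

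Hence $\|v\|_2\le2T\|v\|_h$ and $\|L_hv\|_2\le\|v\|_h$. The upper bound on $\|v\|_h$ follows from $\tau\asymp h^2$.

By (7), mode $j$ has no eigenvalue $\mu_l\ge\mu$ if $\nu_j>\mu^{-1/2}$. For any other mode, the span of the time factors with $\mu_l\ge\mu$ satisfies $|\partial y|\le\mu^{-1/2}|y|$. Their squares therefore sum to at most $2\mu^{-1/2}$ at each time. Together with (6), this proves (a).

Dyadic summation in (a), using $D<8$, also gives

$$\|G_\mu(\cdot,z)\|_2^2\le C\mu^{2-D/4},\qquad G(z,z)-G_\mu(z,z)\le C\Gamma_{\mu^{1/4}}\quad(\mu\le1/16). \tag{8}$$

*Part (b).* Solving the Euler recursion in each mode shows that, on the $k$-th time interval,

$$G(z,z)=\sum_je_j(\mathbf p)^2c_k(\nu_j),\qquad c_k(\nu)=\tau\sum_{i=1}^k(1+\nu\tau)^{-2i}=\frac{1-(1+\nu\tau)^{-2k}}{\nu(2+\nu\tau)}. \tag{9}$$

Since $c_k(\nu)\le C/(1+\nu)$, the upper bound follows from (6).

For the lower bound, introduce

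$$S_\ell(\mathbf p)=\sum_j\frac{e_j(\mathbf p)^2}{\nu_j+\ell^{-2}}=\sup_{v\in S_h}\frac{v(\mathbf p)^2}{\|\nabla v\|_{L^2}^2+\ell^{-2}\|v\|_{L^2}^2}.$$

We have $(1+\nu\tau)^{-2k}\le(1+2k\tau\nu)^{-1}$ and $\nu_j\tau\le C$. Hence $G(z,z)\ge cS_1(\mathbf p)$ when $t\ge T/4$. If $d=3$, a nodal basis function gives $S_1\ge c/h$.

If $d=2$ and $h\le\ell\le1$, put $\Lambda=\log(\ell/h)$ and consider

$$w(\mathbf x)=\frac12\log\frac{|\mathbf x-\mathbf p|^2+\ell^2}{|\mathbf x-\mathbf p|^2+h^2}.$$

Direct integration gives $\|\nabla w\|_{L^2}^2\le2\pi\Lambda+C$, $\|w\|_{L^2}\le C\ell$ and $\|\nabla^2w\|_{L^2}\le C/h$. The nodal interpolant of $w$ is within $O(1)$ of $w$ in $H^1$, within $O(h)$ in $L^2$, and equals $\Lambda+O(1)$ at $\mathbf p$. Therefore

$$\sqrt{S_\ell(\mathbf p)}\ge\sqrt{\Lambda/(2\pi)}-C. \tag{10}$$

Taking $\ell=1$, and noting that constant functions give $S_1\ge c$, proves (b).

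*Part (c).* Put $\ell=\mu^{1/4}$. By the time bound in part (a) and dyadic summation, each mode with $\nu_j\le\ell^{-2}$ contributes at most $C\mu^{1/2}e_j(\mathbf p)^2$ to $G_\mu(z,z)$. By (6), these contributions total $O(1)$. Every other mode contributes its whole term in (9).

Moreover, $|c_k(\nu)-1/(2\nu)|\le\tau/4+1/(4t\nu^2)$. Applying (6) again yields

$$G_\mu(z,z)=\frac12\sum_{\nu_j>\ell^{-2}}\frac{e_j(\mathbf p)^2}{\nu_j}+O(1)=\frac12S_\ell(\mathbf p)+O(1).$$

It remains to reverse (10). For $v\in S_h$, let $\bar v(r)$ be the average of $v$ on the circle of radius $r\le2\ell$ about $\mathbf p$. These circles lie in $\mathcal D$ when $\mu$ is small. Some $r\in[\ell,2\ell]$ satisfies $|\bar v(r)|\le C\|v\|_{L^2}/\ell$. The Cauchy–Schwarz and inverse inequalities give, respectively,

$$|\bar v(h)-\bar v(r)|\le\sqrt{\log(r/h)/(2\pi)}\,\|\nabla v\|_{L^2},\qquad|v(\mathbf p)-\bar v(h)|\le C\|\nabla v\|_{L^2}.$$

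Thus $\sqrt{S_\ell(\mathbf p)}\le\sqrt{\Lambda/(2\pi)}+C$, which proves (c).

*Part (d).* Integration by parts gives $\|\partial_tf\|_2^2+\|\Delta f\|_2^2\le R^2$. Hence $\|f\|_{L^2(0,T;H^2)}\le CR$. Let $g^k$ be the $L^2$ projection $P_h$ onto $S_h$ of the average of $f$ over the $k$-th interval. Then $\|g-f\|_2\le C(h^2+\tau)R$, and the time differences of $g$ have $L^2$ norm at most $C\|\partial_tf\|_2$.

For $v\in H^2$ satisfying the Neumann condition, $(1+L_h)R_hv=P_h(1-\Delta)v$. Consequently,

$$\|L_hP_hv\|_{L^2}\le\|L_hR_hv\|_{L^2}+Ch^{-2}\|P_hv-R_hv\|_{L^2}\le C\|v\|_{H^2}.$$

This gives $\|g\|_h\le CR$. ∎

### A.3. A general error bound

This section applies to any Hilbert norm $\|\cdot\|_h$ on $V_h$ that satisfies $c\|v\|_2\le\|v\|_h$ and the bound on $\Pi_\mu$ in Proposition 3.1(a). Set $\bar\gamma=\sup_zG(z,z)/(N\lambda)$.

Fix $\gamma\ge0$ and a function $q\in L^2(\Omega)$ with $\mathbb E[\psi_\gamma(Y-q(z))\mid z]=0$. Define

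$$u_i=\psi_\gamma(Y_i-q(z_i)),\qquad r_i=Y_i-q(z_i)-\gamma u_i,\qquad B_i(x)=\rho_\alpha(r_i-x)-\rho_\alpha(r_i)+u_ix.$$

Since $u_i\in\partial\rho_\alpha(r_i)$, the function $B_i$ is convex, non-negative and $1$-Lipschitz, and $B_i(0)=0$.

Fix also $g\in V_h$, and $\mu>0$ such that $\sigma^2:=\mu^{-D/4}/N\le1$. We split the noise into a spike field and a low-frequency field,

$$s=\frac1{N\lambda}\sum_iu_iG_\mu(\cdot,z_i),\qquad\xi=\frac1N\sum_iu_i\Pi_\mu(\cdot,z_i).$$

For every $v\in V_h$, these satisfy

$$\frac1N\sum_iu_iv(z_i)=\lambda\langle s,v\rangle_h+\langle\xi,v\rangle. \tag{11}$$

We compare $\hat f$ with $g+s$. Put $\hat v=\hat f-g-s$ and $\eta_i=(g+s-q)(z_i)-\gamma u_i$. Separating the first summand of $s$, write

$$\eta_1=\Big(\frac{G_\mu(z_1,z_1)}{N\lambda}-\gamma\Big)u_1+\eta_1'. \tag{12}$$

Given $z_1$, the variable $\eta_1'$ is independent of $Y_1$. The $u_i$ are conditionally centred, so the first bound in (8) gives

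$$\mathbb E\|s\|_2^2\le C(\mu/\lambda)^2\sigma^2,\qquad\mathbb E(\eta_1')^2\le C\|g-q\|_2^2+C(\mu/\lambda)^2\sigma^2. \tag{13}$$

Each $u_i\Pi_\mu(z,z_i)$ has absolute value and variance at most $C\mu^{-D/4}$. By Bernstein's inequality, for all $z$,

$$\mathbb P(|\xi(z)|>x)\le2\exp\Big(-\frac{cx^2}{\sigma^2(1+x)}\Big),\qquad\mathbb E|\xi(z)|^k\le C_k\sigma^k. \tag{14}$$

Finally, choose weights $\omega_i=\omega(z_i,Y_i)\in[0,1]$, and define

$$\Phi(z,x)=\varpi(z)\,\mathbb E[\omega_1B_1(x/2)\mid z_1=z],\qquad\Phi^*(z,y)=\sup_x\{xy-\Phi(z,x)\}.$$

The weights let us retain only the part of the curvature that spikes cannot remove.

**Lemma A.1.** *For every $\theta>0$,*

$$\begin{aligned}\mathbb E\int_\Omega\Phi(z,\hat v(z))\,dz\le{}&\mathbb E[B_1(\eta_1)+B_1(-\eta_1)]+\lambda\|g\|_h^2+8\bar\gamma\,\mathbb E\omega_1^2\\&+\mathbb E\int_{\{|\xi|\le\theta\}}\Phi^*(z,\xi(z))\,dz+\frac C\lambda\,\mathbb E\int_{\{|\xi|>\theta\}}\xi^2\,dz.\end{aligned}$$

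*Proof.* By (11), the objective in (3) at $g+s+v$ equals, up to a term free of $v$,

$$\frac1N\sum_iB_i(\eta_i+v(z_i))-\langle\xi,v\rangle+\lambda\langle g,v\rangle_h+\frac\lambda2\|v\|_h^2.$$

Its value at $\hat v$ is at most its value at $0$. Convexity gives $B_i(\eta_i+x)\ge2\omega_iB_i(x/2)-B_i(-\eta_i)$. Hence, with $A=N^{-1}\sum_i[B_i(\eta_i)+B_i(-\eta_i)]$,

$$\frac2N\sum_i\omega_iB_i(\hat v(z_i)/2)+\frac\lambda4\|\hat v\|_h^2\le A+\lambda\|g\|_h^2+\langle\xi,\hat v\rangle.$$

Write $\Phi(v)=\int_\Omega\Phi(z,v(z))\,dz$. It follows that $\Phi(\hat v)\le A+\lambda\|g\|_h^2+Z_1+Z_2$, where

$$Z_1=\sup_{v\in V_h}\Big\{\langle\xi,v\rangle-\Phi(v)-\frac\lambda8\|v\|_h^2\Big\},$$

$$Z_2=\sup_{v\in V_h}\Big\{2\Phi(v)-\frac2N\sum_i\omega_iB_i(v(z_i)/2)-\frac\lambda8\|v\|_h^2\Big\}.$$

To bound $Z_1$, split $\langle\xi,v\rangle$ according to whether $|\xi|\le\theta$. Use the definition of $\Phi^*$ on the first part. On the second, use the Cauchy–Schwarz inequality and $\|v\|_2\le C\|v\|_h$. This gives the last two terms of the lemma.

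For $Z_2$ we use the contraction principle with an offset (Meir and Zhang, 2003). For independent random signs $\epsilon_i$, $K_i$-Lipschitz functions $\varphi_i$ and any function $P$, it states that

$$\mathbb E\sup_v\Big\{\sum_i\epsilon_i\varphi_i(v(z_i))-P(v)\Big\}\le\mathbb E\sup_v\Big\{\sum_i\epsilon_iK_iv(z_i)-P(v)\Big\}.$$

The map $x\mapsto2\omega_iB_i(x/2)$ is $\omega_i$-Lipschitz. Symmetrisation and contraction therefore give

$$\mathbb EZ_2\le2\,\mathbb E\sup_v\Big\{\frac1N\sum_i\epsilon_i\omega_iv(z_i)-\frac\lambda{16}\|v\|_h^2\Big\}=\frac8{N\lambda}\,\mathbb E[\omega_1^2G(z_1,z_1)]\le8\bar\gamma\,\mathbb E\omega_1^2.\qquad∎$$

### A.4. Proof of Theorem 4.1

Under Assumption 2, the right side of (2) is jointly continuous in $(q,z)$ and non-increasing in $q$. It is strictly decreasing in $q$ wherever the integral lies in $(0,1)$. Thus $q_\gamma$ is well defined and continuous on $\overline\Omega$. We apply Lemma A.1 with $q=q_\gamma$.

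Smooth compactly supported functions are dense in $L^2(\Omega)$. By Proposition 3.1(d) and a diagonal argument, we can choose $g$ with $\|g-q_\gamma\|_2\to0$ and $\lambda\|g\|_h^2\to0$.

Take $\mu=K\lambda$, where $K\to\infty$ so slowly that $\mu\to0$ and $K/(N\lambda)\to0$. Then $\sigma^2=1/(KN\lambda)$, and both right sides in (13) tend to zero. The hypotheses and Proposition 3.1(b) show that $\bar\gamma$ is bounded. By Proposition 3.1(c), $G_\mu(z,z)/(N\lambda)\to\gamma$ for each $z$. Bounded convergence in (12) now gives

$$\mathbb E[B_1(\eta_1)+B_1(-\eta_1)]\le2\,\mathbb E|\eta_1|\to0.$$

We next bound $\Phi$ from below. For $x>0$, we have $\psi_0(r_1-x)\le\psi_\gamma(Y_1-q_\gamma(z_1)-x)$, as is seen by considering the cases $r_1<x$ and $r_1\ge x$. The reverse inequality holds for $x<0$. Since $B_1'(x)=u_1-\psi_0(r_1-x)$ almost everywhere,

$$\mathbb E[B_1(x)\mid z_1=z]\ge-\int_0^x\mathbb E[\psi_\gamma(Y-q_\gamma(z)-y)\mid z]\,dy.$$

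The integrand is monotone in $y$, continuous in $(y,z)$, and zero only at $y=0$. By compactness, for each $\epsilon>0$ the right side is at least $c_\epsilon(|x|-\epsilon)_+$, uniformly in $z$, with $c_\epsilon>0$.

Take constant weights $\omega_i=\omega_0\in(0,1)$. Then $\Phi(z,x)\ge\theta(|x|-2\epsilon)_+$, with $\theta=c\,c_\epsilon\omega_0$. Hence $\Phi^*(z,y)\le2\epsilon|y|$ for $|y|\le\theta$, and the fourth term in Lemma A.1 tends to zero. By (14), the fifth term is at most $CN\exp(-c_\theta K\log N)$, which also tends to zero. We obtain

$$\limsup_{N\to\infty}\mathbb E\|\hat v\|_1\le2\epsilon|\Omega|+C\omega_0/c_\epsilon.$$

Let $\omega_0\to0$ and then $\epsilon\to0$. Since $\hat f-q_\gamma=\hat v+s+(g-q_\gamma)$, the theorem follows. ∎

### A.5. Upper bounds in Theorems 4.2 and 4.3

**Lemma A.2.** *Let Assumptions 1 and 3 hold, and let the penalty norm be as in Appendix A.3. Suppose that $N^{-2/(d+6)}\le\delta\le\min(a,1/4)$, $\lambda=\delta^2$ and $\bar\gamma\le C\delta$. Suppose also that some $g\in V_h$ satisfies $\|g-f_\alpha\|_2\le C\delta$ and $\|g\|_h\le C$. Then $\mathbb E\|\hat f-f_\alpha\|_1\le C'\delta$.*

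*Proof.* Apply Lemma A.1 with $\gamma=0$, $q=f_\alpha$ and $\mu=\lambda$, so that $\sigma\le\delta$. Here

$$B_1(x)=(|x|-|\varepsilon_1|)_+\mathbf 1_{\{x\varepsilon_1>0\}}.$$

By (12), $|\eta_1|\le\bar\gamma+|\eta_1'|$, and this bound is conditionally independent of $\varepsilon_1$. Therefore (13) gives

$$\mathbb EB_1(\pm\eta_1)\le\pi_+\mathbb E(\bar\gamma+|\eta_1'|)^2\le C\delta^2.$$

Choose $\omega_i=\min\{1,(\delta/|\varepsilon_i|)^{2/3}\}$. Then $\mathbb E\omega_1^2\le8\pi_+\delta$, so the first three terms in Lemma A.1 are $O(\delta^2)$.

Restricting the expectation that defines $\Phi$ to $|\varepsilon_1|\le\min(|x|/4,a)$ gives

$$\Phi(z,x)\ge c_1\delta^{2/3}|x|\min(|x|,1)^{1/3},\qquad|x|\ge4\delta. \tag{15}$$

Set $\theta=c_1\delta^{2/3}$. For $|y|\le\theta$, (15) implies $\Phi^*(z,y)\le4\delta|y|+Cy^4/\delta^2$. By (14), the fourth term in Lemma A.1 is $O(\delta^2)$. The fifth is at most

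$$C\delta^{-2}\theta^{-6}\sup_z\mathbb E\xi(z)^8\le C\delta^2.$$

Finally, (15) gives $\Phi(z,x)\ge c\delta|x|$ for $|x|\ge4\delta$. Hence $\mathbb E\|\hat v\|_1\le C\delta$, and (13) completes the proof. ∎

For Theorem 4.2, put $\delta=N^{-2/(d+6)}+h^2+(\Gamma_h/N)^{1/3}$. If $\delta\le\min(a,1/4)$, take $\lambda=\delta^2$. Proposition 3.1 then verifies all the hypotheses of Lemma A.2. Otherwise let $\lambda\to\infty$. Since $\|\hat f\|_h\le C\sqrt{\Gamma_h}/\lambda$, the risk is then bounded by a constant.

For Theorem 4.3, put $\delta=N^{-2/(d+6)}$. The penalty (4) multiplies the contribution of spatial mode $j$ by $1+\sqrt\lambda\,\nu_j$. It has the same eigenfunctions and smaller eigenvalues $\mu_l$, so Appendix A.3 applies to it. By (6) and (9), the diagonal of its kernel is at most

$$C\sum_j\frac{e_j(\mathbf p)^2}{(1+\nu_j)(1+\sqrt\lambda\,\nu_j)}\le C\Gamma_{\lambda^{1/4}}.$$

Thus $\bar\gamma\le CN^{-1/2}\log N$ if $d=2$, and $\bar\gamma\le CN^{-4/9}$ if $d=3$. Both bounds are $O(\delta)$.

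Take $g$ from Proposition 3.1(d), and obtain $g'$ by deleting its spatial modes with $\nu_j>\lambda^{-1/2}$. Then $\|g'\|_{h,\lambda}^2\le2\|g\|_h^2$ and $\|g-g'\|_2\le\sqrt\lambda\,\|L_hg\|_2\le C\delta$. Lemma A.2 applies with $g'$. ∎

### A.6. Lower bounds in Theorem 4.2

*The first two terms.* Put $\ell=N^{-1/(d+6)}$. Place order $\ell^{-D}$ disjoint smooth bumps inside $\Omega$, each of height $c\ell^2$, spatial width $\ell$ and duration $\ell^2$. For small $c$, every signed sum of them belongs to $\mathcal F(R)$. With Gaussian errors, changing one sign has Kullback–Leibler divergence at most $Cc^2N\ell^{4+D}=Cc^2$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives $L^1$ risk at least $c'\ell^2$ for every estimator.

Elements of $V_h$ are piecewise constant in time. They are therefore at $L^1$ distance at least $c'\tau\asymp h^2$ from the field $f_\alpha=ct$.

It remains to prove that $\mathcal R:=\mathcal R_N(\lambda,h)\ge c\delta$, where now

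$$\delta=\min\{1,(\Gamma_h/N)^{1/3}\}.$$

We may assume $\Gamma_h\ge N^{d/(d+6)}$, since otherwise the first bound suffices. Set

$$\gamma=\frac{\Gamma_h}{N\lambda},\qquad\kappa=\min(\gamma,1/\gamma),\qquad\gamma_1=\frac{G(z_1,z_1)}{N\lambda}.$$

Then $\gamma\le\Gamma_h$, and $\gamma_1\asymp\gamma$ when $t_1\ge T/4$. Every $o(1)$ below is uniform in $h$ and $\lambda$.

*Step 1: the error law.* Let $W$ be uniform on $[0,1]$. Independently of $z$, let $\varepsilon=\alpha bW$ with probability $1-\alpha$, and $\varepsilon=-(1-\alpha)W$ with probability $\alpha$. For $\alpha\neq1/2$, choose $b=(1-\alpha)^2/\alpha^2$, which makes $\varepsilon$ uniform. For $\alpha=1/2$, choose $b=2$. Then

$$H(x):=\mathbb E\psi_x(\varepsilon)=\alpha(1-\alpha)\,\mathbb E\big[\min(bW/x,1)-\min(W/x,1)\big].$$

The integrand has the sign of $b-1$, and its absolute value is at most $|b-1|W/x$. Equality holds for $W\le x/\max(b,1)$, and the integrand vanishes for $W\ge x/\min(b,1)$. Hence $H$ has constant sign, and $|H(x)|\asymp\min(x,1/x)$.

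*Step 2: leaving one observation out.* There are multipliers $\hat u_i\in\partial\rho_\alpha(Y_i-\hat f(z_i))$ such that

$$N\lambda\langle\hat f,v\rangle_h=\sum_i\hat u_iv(z_i),\qquad v\in V_h. \tag{16}$$

Choose the vector of multipliers of least norm, so that the pairs $(z_i,\hat u_i)$ are identically distributed. Let $\tilde f$ minimise (3) with the first summand deleted. Put

$$x=(\hat f-\tilde f)(z_1),\qquad\zeta=(\tilde f-f_\alpha)(z_1),\qquad y=\varepsilon_1-\zeta.$$

Subtract the optimality condition of $\tilde f$ from (16), and take $v=\hat f-\tilde f$. Monotonicity of $\partial\rho_\alpha$ gives

$$N\lambda\|\hat f-\tilde f\|_h^2\le\hat u_1x. \tag{17}$$

Since $x^2\le G(z_1,z_1)\|\hat f-\tilde f\|_h^2$, we can write $x=\tilde\gamma\hat u_1$ with $0\le\tilde\gamma\le\gamma_1$. If $\hat u_1=0$, we set $\tilde\gamma=\gamma_1$. The inclusion $\hat u_1\in\partial\rho_\alpha(y-x)$ then gives $\hat u_1=\psi_{\tilde\gamma}(y)$ almost surely, and $|x|\le|y|$.

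By (17) and $N\lambda\ge\log N$,

$$\|\hat f-\tilde f\|_h\le C\min\Big\{\frac\gamma{\sqrt{\Gamma_h}},\ \frac{1+|y|}{\sqrt{\log N}}\Big\}.$$

As $z_1$ is independent of $\tilde f$, both $\mathbb E|\zeta|$ and $\mathbb E|y|$ are at most $C(1+\mathbb E\|\tilde f-f_\alpha\|_1)$. The triangle inequality now gives

$$\mathbb E|\zeta|\le C\,\mathbb E\|\tilde f-f_\alpha\|_1\le C\mathcal R+o(1)\min(\gamma,1). \tag{18}$$

*Step 3: the other observations do not suppress the spike.* Fix $\theta\in(0,1/2)$, and condition on $z_1$ with $t_1\ge T/4$. We construct an event $E$, depending only on the locations, such that

$$\tilde\gamma\ge(1-\theta)\gamma_1\ \text{ on }E,\qquad\Gamma_h\,\mathbb P(E^c\mid z_1)=o(1). \tag{19}$$

For a small fixed $\epsilon>0$, take $\mu=h^\epsilon$ if $d=2$, and $\mu=(h/\epsilon)^4$ if $d=3$. Let $v_0=G_\mu(\cdot,z_1)$. By (8) and Proposition 3.1(b),

$$v_0(z_1)=\|v_0\|_h^2\ge(1-C\epsilon)G(z_1,z_1),\qquad\|v_0\|_2^2\le\mu\|v_0\|_h^2.$$

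Expand $v_0$ in the space-time nodal basis. Let $v_1$ be the sum of those terms whose support contains some $z_i$ with $i\ge2$. Each term is selected with probability at most $CNh^D$. The $L^2$ stability of the nodal basis and Proposition 3.1(a) give

$$\mathbb E[\|v_1\|_h^2\mid z_1]\le CNh^{D-4}\mu\|v_0\|_h^2.$$

Set $E=\{\|v_1\|_h\le\epsilon\|v_0\|_h\}$. By Markov's inequality, $\mathbb P(E^c\mid z_1)$ is at most $C_\epsilon Nh^\epsilon$ if $d=2$, and at most $C_\epsilon Nh^5$ if $d=3$. In these two cases, $N\le\Gamma_h^4$ and $N\le h^{-3}$ respectively. This proves the probability bound in (19).

The function $v=v_0-v_1$ vanishes at every $z_i$ with $i\ge2$. On $E$, and for small $\epsilon$, it satisfies $v(z_1)^2\ge(1-\theta)G(z_1,z_1)\|v\|_h^2$. The two optimality conditions give $\hat u_1v(z_1)=N\lambda\langle\hat f-\tilde f,v\rangle_h$. By (17),

$$\hat u_1^2\,v(z_1)^2\le N\lambda\,\tilde\gamma\,\hat u_1^2\,\|v\|_h^2,$$

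which completes the proof of (19).

*Step 4: a balance equation.* We always have $|\psi_{\tilde\gamma}(y)-\psi_{\gamma_1}(y)|\le\mathbf 1_{\{|y|\le\gamma_1\}}$. On $E$, this bound improves by the factor $2\theta|y|/\gamma_1$. Moreover, $\zeta\mapsto\mathbb E\psi_{\gamma_1}(\varepsilon-\zeta)$ is Lipschitz with constant $C/(1+\gamma)$. Integrating over $\varepsilon_1$ alone, we obtain for $t_1\ge T/4$

$$\big|\mathbb E_{\varepsilon_1}\hat u_1-H(\gamma_1)\big|\le C\Big\{\frac{|\zeta|}{1+\gamma}+\theta\kappa+\min(\gamma,1)\mathbf 1_{E^c}\Big\}. \tag{20}$$

The last term has expectation $o(\kappa)$, by (19) and $\gamma\le\Gamma_h$.

Let $\varphi$ be a smooth function of time, supported in $(T/2,3T/4)$, with $|\varphi|\le1$. Define $\varphi_h\in V_h$ by $\varphi_h^k=\varphi(k\tau)$. Since $L_h$ annihilates constants, summation by parts gives

$$\langle v,\varphi_h\rangle_h=\langle v,w\rangle,\qquad w^k=-\frac{\varphi_h^{k+1}-2\varphi_h^k+\varphi_h^{k-1}}{\tau^2}.$$

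Take expectations in (16) with $v=\varphi_h$. By (18) and (20),

$$\big|\lambda\,\mathbb E\langle\hat f,w\rangle-\mathbb E[H(\gamma_1)\varphi_h(z_1)]\big|\le\frac{C\mathcal R}{1+\gamma}+(C\theta+o(1))\kappa, \tag{21}$$

where $C$ does not depend on $\theta$.

*Step 5: conclusion.* First take $f_\alpha=0$ and $\varphi=\chi$, a fixed non-negative bump. Then $|\mathbb E\langle\hat f,w\rangle|\le C\mathcal R$, while Step 1 gives $|\mathbb E[H(\gamma_1)\varphi_h(z_1)]|\ge c\kappa$. Fix $\theta$ small and multiply (21) by $1+\gamma$. For large $N$,

$$\min(\gamma,1)\le C\{1+\lambda(1+\gamma)\}\,\mathcal R. \tag{22}$$

Next take $\varphi(t)=\chi(t)\sin(mt)$, where $m=m_0/\delta$ and $m_0$ is a large constant. Let $f_\alpha=c_0\varphi/m$, with $c_0$ small enough that $f_\alpha\in\mathcal F(R)$. Our assumption on $\Gamma_h$ ensures that $m\tau\to0$. Since $w=-\varphi''+O(\tau m^3)$, we have $\langle f_\alpha,w\rangle\ge cm$ and $\sup|w|\le Cm^2$. Hence (21) gives

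$$\lambda(cm-Cm^2\mathcal R)\le C\kappa+\frac{C\mathcal R}{1+\gamma}. \tag{23}$$

Suppose that $\mathcal R\le\epsilon_0\delta$ for a sufficiently small constant $\epsilon_0$. Then (23) becomes

$$\frac\lambda\delta\le C\kappa+\frac{C\epsilon_0\delta}{1+\gamma}.$$

Since $\kappa\le2/(1+\gamma)$, this implies $\lambda(1+\gamma)\le C$. Inequality (22) then gives $\gamma\le C\epsilon_0\delta$, and the last display gives $\lambda\le C\epsilon_0\delta^2$. Consequently,

$$\delta^3\le\frac{\Gamma_h}N=\lambda\gamma\le C\epsilon_0^2\delta^3,$$

which is impossible for small $\epsilon_0$. Hence $\mathcal R\ge c\delta$. ∎
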